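# A DIRECT PROOF OF THE REDUCTION OF JOINT LAND-USE AND TRANSPORTATION DESIGN TO LAND-USE DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Los (1978) showed that the joint design of a land-use plan and a new congested network reduces to a shortest path computation followed by a pure land-use problem. His model has system-optimal routing, continuous capacities bought at positive linear cost, and travel times that are differentiable, convex, strictly increasing functions of the ratio of flow to capacity. This article proves the reduction under the same assumptions by one chain of inequalities, valid for every feasible design. The case of equality gives both the existence of an optimal design and a description of all optimal designs. The regularity of the travel times serves only to locate the minimum of a function of one variable.

## I INTRODUCTION

Where activities should be placed depends on the roads between them, and which roads should be built depends on where the activities are. Koopmans and Beckmann (1957) modelled the first decision for fixed travel costs. Steenbrink (1974) and Dantzig *et al.* (1976) treated the second by decomposition, for fixed demand. Los (1978) combined the two decisions. His main result is that, with system-optimal routing, linear investment costs and convex congestion depending only on the ratio of flow to capacity, the network variables can be eliminated. What remains is a land-use problem whose travel costs are shortest path lengths.

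Los proceeds by studying an optimal network. He determines when its capacities can vanish, differentiates the objective with respect to them, shows that the resulting equation has a single root, and substitutes that root. The network part of the result reappears in Marcotte (1986) and in Gairing, Harks and Klimm (2013, Proposition 2.4). The latter give the shortest earlier proof known to us. It follows the same plan, using the Karush-Kuhn-Tucker conditions.

The proof below does not start from an optimum. We share the construction cost of each link among its users, and define the length of the link as the *least possible cost per user*. In any design, a trip then costs at least the length of a shortest path, and one design attains this bound for all trips at once.

The theorem is due to Los, as are the formula for the link lengths and their interpretation as costs per unit of flow. That cost per user depends only on the ratio of flow to capacity is the familiar constant-returns property behind the self-financing theorem of Mohring and Harwitz (1962; see also Verhoef and Mohring, 2007). Our contribution is to use this property as a lower bound, in place of the analysis of optimality conditions.

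Section II treats the network. Section III states the land-use problem, and section IV deduces the main theorem. Section V examines the assumptions and compares the proofs, and section VI concludes.

## II The design of the network when the land-use plan is fixed

### Mathematical formulation and assumptions

Let $A$ be a finite set of potential links. Each pair of locations $p,q$ has a demand $D_{pq}\ge 0$. We write $h_{m,pq}$ for the flow on an elementary path $m$ from $p$ to $q$, the path being empty if $p=q$. Link $a$ has capacity $z_a$ and carries the flow

$$v_a=\sum_{p,q}\ \sum_{m\ni a}h_{m,pq}.$$

The network design problem (NDP) is to minimize

$$F(h,z)=\sum_{a\in A}\Big[v_a\,\sigma_a(v_a/z_a)+\lambda\ell_a z_a\Big] \tag{1}$$

subject to

$$\sum_m h_{m,pq}=D_{pq}\ \text{ for all } p,q,\qquad h\ge 0,\qquad z\ge 0. \tag{2}$$

Here $\ell_a$ is the price of a unit of capacity, and $\lambda$ converts money into time. As in Los (1978), the travel term $v_a\sigma_a(v_a/z_a)$ is $0$ when $v_a=0$, and is $+\infty$ when $v_a>0=z_a$. The assumptions, all explicit or implicit in his article, are the following.

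**A1 :** The planner chooses both flows and capacities, subject only to (2). Every pair $p,q$ is joined by a path, and $\lambda\ell_a>0$ for every link.

**A2 :** The travel time on link $a$ is a function $\sigma_a:(0,\infty)\to[0,\infty)$ of the ratio of flow to capacity.

**A3 :** Each $\sigma_a$ is differentiable, convex and strictly increasing.

### Solution method

When link $a$ operates at ratio $u>0$, its cost per user, construction included, is

$$g_a(u)=\sigma_a(u)+\frac{\lambda\ell_a}{u}.$$

**Theorem 1 :** Under A1–A3, $g_a$ has exactly one minimizer $\bar u_a$. It is the only positive solution of

$$u^2\sigma_a'(u)=\lambda\ell_a. \tag{3}$$

**Proof :** The function $g_a$ is strictly convex, because $\sigma_a$ is convex and $1/u$ is strictly convex. It tends to infinity as $u\to0$, and also as $u\to\infty$, since a convex strictly increasing function is unbounded. So it has exactly one minimizer, which is the only zero of $g_a'(u)=\sigma_a'(u)-\lambda\ell_a/u^2$. ∎

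Give link $a$ the length

$$\theta_a=\min_{u>0}g_a(u)=\sigma_a(\bar u_a)+\frac{\lambda\ell_a}{\bar u_a}, \tag{4}$$

and let $c_{pq}$ be the length of a shortest path from $p$ to $q$. These numbers do not depend on the demand.

**Theorem 2 :** Under A1–A3, the minimum of (NDP) is $\sum_{p,q}c_{pq}D_{pq}$. A feasible $(h,z)$ attains it if and only if

(a) $z_a=v_a/\bar u_a$ for every link, and

(b) only shortest paths carry flow.

**Proof :** The bracket in (1) equals $v_a\,g_a(v_a/z_a)$ if $v_a>0$, with $g_a(\infty)=\infty$, and equals $\lambda\ell_az_a$ if $v_a=0$. In both cases it is at least $\theta_av_a$, with equality exactly when $z_a=v_a/\bar u_a$. Hence, for every feasible $(h,z)$,

$$F(h,z)\ \ge\ \sum_a\theta_av_a\ =\ \sum_{p,q}\sum_m h_{m,pq}\sum_{a\in m}\theta_a\ \ge\ \sum_{p,q}c_{pq}D_{pq}. \tag{5}$$

The first inequality is tight exactly under (a), and the second exactly under (b). Both conditions are met by sending each demand along one shortest path and then defining $z$ by (a). ∎

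Thus an all-or-nothing assignment solves (NDP). By (a), the links built at an optimum are exactly those that carry flow.

## III The design of the land-use plan when travel costs are fixed

### Mathematical formulation

There are $N$ activities and $N$ locations. Activities $1,\dots,n$ are demand activities. The others are facilities, partitioned into nonempty types $H_1,\dots,H_r$.

A *land-use plan* is a pair $(Y,X)$ of zero-one matrices. We set $y_{ip}=1$ when activity $i$ occupies location $p$, and $x_{if}=1$ when demand activity $i$ uses facility $f$. We require that $Y$ be a permutation matrix and that $\sum_{f\in H_k}x_{if}=1$ for all $i\le n$ and all $k$.

A plan generates the demand

$$D_{pq}(Y,X)=\sum_{i,j\le n}Q_{ij}\,y_{ip}y_{jq}+\sum_{i,j>n}R_{ij}\,y_{ip}y_{jq}+\sum_{i\le n}\sum_{k=1}^{r}\sum_{f\in H_k}K_{ik}\,x_{if}\,y_{ip}y_{fq}, \tag{6}$$

where $Q$, $R$ and $K$ are given nonnegative trip matrices. Let $b_{ip}$ be the site cost of activity $i$ at location $p$. For given travel costs $c_{pq}$, the land-use design problem (LUDP) asks for a plan minimizing

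$$G(Y,X)=\sum_{i,p}b_{ip}y_{ip}+\sum_{p,q}c_{pq}D_{pq}(Y,X). \tag{7}$$

## IV The joint design of land use and transportation

### Mathematical formulation

The joint problem (P) is to minimize

$$\phi(Y,X,h,z)=\sum_{i,p}b_{ip}y_{ip}+F(h,z)$$

over all plans $(Y,X)$ and all $(h,z)$ satisfying (2) for the demand $D(Y,X)$.

### Solution method

**Theorem 3 (the reduction of Los) :** Assume A1–A3, and use in (LUDP) the shortest path lengths $c_{pq}$ of section II. Then (P) and (LUDP) have the same minimum. A feasible $(Y,X,h,z)$ is optimal for (P) if and only if $(Y,X)$ is optimal for (LUDP) and $(h,z)$ satisfies (a) and (b). Moreover, every plan has a feasible completion $(h,z)$ satisfying (a) and (b), and its total cost is then $G(Y,X)$.

**Proof :** Fix a plan, apply Theorem 2 to its demand, and add the site costs. The minimum of $\phi$ over $(h,z)$ is $G(Y,X)$, and it is attained exactly under (a) and (b). Now minimize over the finitely many plans. ∎

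This justifies the procedure of Los:

1. Compute the ratios $\bar u_a$, the lengths $\theta_a$ and the shortest path lengths $c_{pq}$.
2. Solve (LUDP) with these costs.
3. Send the resulting demand along shortest paths, and build the capacities $z_a=v_a/\bar u_a$.

If a heuristic is used in step 2, Theorem 3 shows that the error in (P) equals the error in (LUDP).

## V Discussion of the assumptions and of the earlier proofs

**A1 :** Connectedness is only a convenience. Without it, one discards the plans that send trips between unconnected locations, and sums over connected pairs. Theorem 3 holds as long as some plan remains.

**A2 :** This assumption, together with linear investment costs, gives the factorization $v_a\,g_a(v_a/z_a)$ on which the proof rests. No ratio or travel time needs to be assigned to a link with $v_a=z_a=0$.

**A3 :** This assumption enters only through Theorem 1. If it is dropped and $\theta_a$ is defined as $\inf g_a$, then (5) holds unchanged. Route the demand on shortest paths and put $z_a=v_a/u_a$, where $g_a(u_a)\le\theta_a+\varepsilon$. The cost is at most

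$$\sum_{p,q}c_{pq}D_{pq}+\varepsilon\sum_av_a.$$

So under A1 and A2 alone, the infimum of (P) equals the minimum of (LUDP).

If every $g_a$ has a minimizer, we may take $\varepsilon=0$, and the procedure of section IV is exact for any choice of minimizers $\bar u_a$. This is the case whenever each $\sigma_a$ is continuous and tends to infinity, since $g_a$ is then continuous and tends to infinity at both ends. In particular, it holds for the nonconvex travel times, such as $\sqrt u$, admitted by Gairing *et al.* (2013).

**Earlier proofs.** The proof of Gairing *et al.* is already brief. The simplification lies in the following steps, which are no longer needed.

1. *A preliminary study of the boundary.* Both Los and Gairing *et al.* must know, before differentiating, that flow and capacity vanish together at an optimum. Here this fact is read off from (a).
2. *First-order conditions for the network problem, and their justification.* Los drops the constraint $z\ge0$, appeals to convexity in the capacities, and checks the constraint afterwards. Gairing *et al.* use the Karush-Kuhn-Tucker conditions as necessary conditions, which presupposes that an optimum exists. Inequality (5) compares the proposed design directly with every other, and so proves existence as well.
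3. *A separate study of equation (3).* Both proofs obtain the ratio from the monotonicity and growth of $u^2\sigma_a'(u)$, which Los establishes with a second derivative. Here (3) is not used in the proofs of Theorems 2 and 3. It serves only to identify $\bar u_a$ with the ratio of Los.

## VI Conclusion

Under A1–A3, each link has a least cost per user, and this cost can be achieved at every volume of traffic by scaling the capacity. Summing these costs along paths gives inequality (5). The all-or-nothing solution of the network problem, the reduction of the joint problem to a land-use problem, and the description of all optimal designs follow from that inequality and its case of equality.

## Appendix

### The link lengths for the BPR function

The Bureau of Public Roads function is $\sigma_a(u)=t_a(1+\rho u^\mu)$, with $t_a>0$, $\rho>0$ and $\mu\ge1$. Its derivative $\mu t_a\rho u^{\mu-1}$ is positive and nondecreasing for $u>0$, so A3 holds. Equation (3) becomes $\mu t_a\rho\,u^{\mu+1}=\lambda\ell_a$. Together with (4), this gives

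$$\bar u_a=\left(\frac{\lambda\ell_a}{\mu t_a\rho}\right)^{1/(\mu+1)},\qquad \theta_a=t_a+\Big(1+\frac1\mu\Big)\frac{\lambda\ell_a}{\bar u_a}.$$

These agree with formulas (13) and (19) of Los (1978).
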